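\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assu}{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\newcommand{\A}{\bm{A}}\newcommand{\B}{\bm{B}}\newcommand{\D}{\bm{D}}
\newcommand{\G}{\bm{G}}\newcommand{\I}{\bm{I}}\newcommand{\M}{\bm{M}}
\newcommand{\N}{\bm{N}}\newcommand{\R}{\bm{R}}\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}\newcommand{\W}{\bm{W}}\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}\newcommand{\mE}{\bm{E}}\newcommand{\mO}{\bm{O}}
\newcommand{\mP}{\bm{P}}\newcommand{\mS}{\bm{S}}\newcommand{\mY}{\bm{Y}}
\newcommand{\mXi}{\bm{\Xi}}\newcommand{\mPi}{\bm{\Pi}}\newcommand{\mGa}{\bm{\Gamma}}
\newcommand{\va}{\bm{a}}\newcommand{\vb}{\bm{b}}\newcommand{\ve}{\bm{e}}
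\newcommand{\vg}{\bm{g}}\newcommand{\vh}{\bm{h}}\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}\newcommand{\vx}{\bm{x}}\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}\newcommand{\val}{\bm{\alpha}}
\newcommand{\Uhat}{\hat{\U}}\newcommand{\Xhat}{\hat{\X}}\newcommand{\Bt}{\tilde{\B}}
\newcommand{\E}{\mathbb{E}}\newcommand{\F}{\mathcal{F}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cX}{\mathcal{X}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\SD}{\mathrm{SD}_2}\newcommand{\NSR}{\mathrm{NSR}}
\newcommand{\Err}{\mathrm{Err}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Noisy Low Rank Column-wise Sensing with Feedback:\\ The Trade-off Between Rounds and Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider low rank column-wise sensing (LRCS) of an $n\times q$ rank-$r$ matrix in Gaussian noise, when the sketches are acquired in $T$ rounds and may depend on earlier measurements. Each column receives $m$ measurements, with the total energy of a Gaussian sketch. For every $T$, we determine the minimax subspace error and spectral-norm matrix error at constant success probability, up to absolute constant factors in the error and in the noise level. In particular, a small subspace error $\eps$ costs
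\[
mq\asymp\NSR\cdot\Big(n\eps^{-2}+\sqrt{qr\big[\eps^{-2}+T\big((n/(r\eps^2))^{1/T}-1\big)\big]}\Big)
\]
measurements, where $\NSR$ is the noise-to-signal ratio. A steered version of the AltGDmin algorithm attains the bounds when $\min(m,n)$ exceeds $\kappa^2\mu^2(r+nr/q)$ by logarithmic factors. Here $\kappa$ bounds the condition number and $\mu$ the incoherence. The converse covers all $T$-round schemes, for $\kappa\ge2$, $\mu^2\gtrsim1+(\log q)/r$ and $n,q\gtrsim r$.
\end{abstract}

\section{Introduction}
In noisy low rank column-wise sensing (LRCS), each column of a low rank matrix is seen through a few noisy linear measurements. The model arises in federated sketching, dynamic MRI and multi-task regression. Singh and Vaswani \cite{sv} bounded the number of measurements needed by the Alternating Gradient Descent Minimization (AltGDmin) algorithm of \cite{nv}. They noted that noise can push their requirement beyond the length of a column, so that nothing is compressed.

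Their algorithm uses a new batch of sketches in every iteration. These sketches could be chosen with knowledge of the current subspace estimate. This paper determines how much such feedback can gain in a given number of rounds.

\subsection{Problem Setting}
Let $\X^*=[\vx_1^*,\dots,\vx_q^*]$ be an $n\times q$ matrix of rank $r$, with reduced SVD $\U^*\bm\Sigma^*\V^{*\top}$ and singular values $\sigma_1^*\ge\dots\ge\sigma_r^*$. We observe
\begin{equation}
\vy_k=\A_k\vx_k^*+\vv_k,\qquad k\in[q],
\end{equation}
where the noise entries are i.i.d.\ $\mathcal N(0,\sigma_v^2)$ with $\sigma_v>0$.

A \emph{$T$-round scheme} builds the matrices $\A_k$ in $T$ rounds. In each round it appends any number of rows, possibly none, to each $\A_k$, and then sees the new measurements. The new rows may depend on all earlier measurements of all columns, and on independent randomness. At the end,
\begin{equation}\label{budget}
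\A_k\text{ has at most }m\text{ rows}\quad\text{and}\quad\|\A_k\|_F^2\le mn\qquad\text{for all }k.
\end{equation}
The budget $mn$ is the mean energy of an $m\times n$ standard Gaussian sketch. The scheme outputs an orthonormal $n\times r$ matrix $\Uhat$ and an $n\times q$ matrix $\Xhat$. Non-adaptive sensing is the case $T=1$. Only rounds of sensing are counted, and computation between them is unrestricted.

We use the incoherence assumption of \cite{sv,nv}.
\begin{assu}[Right incoherence]\label{incoh}
$\max_k\|\vx_k^*\|\le\mu\sqrt{r/q}\,\sigma_1^*$, where $\mu\ge1$.
\end{assu}
Given $\mu$, $\kappa$ and $\NSR$, let $\cX$ be the set of rank-$r$ matrices that satisfy Assumption~\ref{incoh}, $\sigma_1^*/\sigma_r^*\le\kappa$, and $q\sigma_v^2/\sigma_r^{*2}\le\NSR$. The last ratio is the noise-to-signal ratio of \cite{sv}. Our results are stated in terms of
\[
\nu:=\frac{\NSR}{m},\qquad K:=\frac{q}{r\nu^2},\qquad
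\gamma_T(K):=\min\Big\{\frac nr,\ \Big(1+\frac KT\Big)^{T-1}\Big\}.
\]
We call $\gamma_T$ the \emph{feedback gain}.

\subsubsection{Notation}
The Euclidean and spectral norms are $\|\cdot\|$, the $i$-th largest singular value is $\sigma_i(\cdot)$, and $\preceq$ is the positive semidefinite order. The $k$-th coordinate vector is $\ve_k$. Subspace error is $\SD(\Uhat,\U^*):=\|(\I-\Uhat\Uhat^\top)\U^*\|$. The letters $c,C$ stand for positive absolute constants that may change between uses. They never depend on $T$, $r$, $\kappa$ or $\mu$. In a hypothesis, $C$ is sufficiently large and $c$ is sufficiently small.

\subsection{Contribution}
Define
\begin{equation}\label{errs}
\Err_U(\gamma):=\frac{n\nu}{q}\Big(1+\frac\nu\gamma\Big)=\frac{n\nu}q+\frac{n}{rK\gamma},
\qquad
\Err_X(\gamma):=\frac{n\nu}{q}+\frac\nu\gamma .
\end{equation}
Under the conditions of Section~\ref{sec:alg}, we show that the minimax values of $\SD(\Uhat,\U^*)^2$ and $\|\Xhat-\X^*\|^2/\sigma_r^{*2}$ over $T$-round schemes are given by \eqref{errs} with $\gamma=\gamma_T(K)$. The upper and lower bounds differ only by absolute constants that multiply the errors and $K$.

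Thus feedback does not change the term $n\nu/q$, and it divides the other term by the gain. The gain grows geometrically with the first few rounds, but never exceeds $n/r$ or $e^{K}$. Table~\ref{tab} gives the resulting sample complexity.

The main work is the converse. It is tight in the rank and the number of rounds simultaneously, and it allows a column to be measured again in any round. It also shows that a factor $\sqrt{\log(n/r)}$ in the second term of the sample complexity survives unlimited feedback.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Work}&\textbf{Sketches}&\textbf{Noise part of} $mq/\NSR$&\textbf{Converse}\\\hline
AltGDmin \cite{sv}&Gaussian&$(nr+q)\eps^{-2}\log(1/\eps)$&none\\\hline
Spectral methods \cite{niu,cck}&passive&$n\eps^{-2}+\sqrt{nq}\,\eps^{-1}$&passive designs\\\hline
\textbf{This paper}&$T$ rounds&$n\eps^{-2}+\sqrt{qr[\eps^{-2}+T((n/(r\eps^2))^{1/T}-1)]}$&all $T$-round schemes\\\hline
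\textbf{This paper}&unlimited rounds&$n\eps^{-2}+\sqrt{qr[\eps^{-2}+\log(n/r)]}$&all schemes\\\hline
\end{tabular}
\caption{Measurements needed for $\SD\le\eps$. Each result has its own side conditions, which are omitted. The first row treats $\kappa,\mu$ as constants, takes $r\ge\log q$, and includes the per-column requirement of \cite{sv}. The second row omits logarithmic factors.}
\label{tab}
\end{table}

\subsection{Related Work}
Guarantees for noisy LRCS with random sketches appear in \cite{tjno,sv}. For passive designs, Niu et al.\ \cite{niu} identified the rate $\Err_U(1)$ in the well-conditioned case at constant noise variance. Cai, Chakraborty and Kpotufe \cite{cck} removed the condition number in several regimes. This is also the rate of Gaussian matrix denoising \cite{cz}. Our results show that its second term can be reduced by feedback, and by how much.

Measuring along the current estimate and along random directions is an idea of Ongie et al.\ \cite{ongie}. The closest analysis is by Saad-Falcon, Ancelin and Romberg \cite{sar}. They estimate one eigenvector from a stream of Gaussian vectors, each seen once, and separate fully adaptive from non-adaptive sensing by a factor of the dimension. They do not treat higher rank or a limited number of rounds, and their lower bound does not account for the logarithmic warm-up of their algorithm. Bandit phase retrieval has a similar separation \cite{lh}. The multi-task bandit algorithm of \cite{yang} estimates a subspace from random actions and then explores inside it. Our algorithm combines these ideas with AltGDmin, and we analyze it as a noisy power method \cite{hp}.

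Lower bounds that limit the growth of information from step to step appear in \cite{ser,kw,rhjr}. Simchowitz, El Alaoui and Recht \cite{ser} used a determinant potential for rank-$r$ eigenspaces under exact matrix-vector queries. Kacham and Woodruff \cite{kw} bounded the number of rounds of general orthonormal measurements, up to a $\log\log n$ factor. We apply the determinant idea to a conditional Fisher information matrix. Our use of integration by parts follows the van Trees inequality \cite{gl} and the score attack \cite{cwz}. Revealing side information to simplify a posterior is in the spirit of pinning \cite{mont}.

\section{Steered AltGDmin algorithm}\label{sec:alg}
AltGDmin works with the cost $\sum_k\|\vy_k-\A_k\U\vb_k\|^2$. It alternates between minimizing over the coefficients $\vb_k$ and gradient descent (GD) over $\U$. Algorithm~\ref{alg} makes three main changes.
\begin{enumerate}
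\item The sketches for the minimization step point along the current estimate $\U$, which has $2r$ columns and starts at random.
\item The coefficient matrix is orthonormalized, and several GD steps follow each minimization.
\item The early rounds use disjoint sets of columns, so that the budget of a column is not divided by $T$.
\end{enumerate}
Let $C_0$ be a large absolute constant, and set
\[
\bar r:=\kappa^2\mu^2r+\log(nq),\qquad
L:=\big\lceil\log_2\big(\kappa n(1+1/\nu)\big)\big\rceil,\qquad
J:=\min\big\{T,\ 1+\lfloor K/C_0\rfloor,\ 1+\lceil\log_2(n/r)\rceil\big\}.
\]

\begin{algorithm}[h]
\caption{Steered AltGDmin}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Column sets:} Let $\cS_j=[q]$ for $j\ge J-1$. If $J\ge3$, put each $k\in[q]$ in one of $\cS_1,\dots,\cS_{J-2}$, independently and uniformly.
\STATE \textbf{Initialization:} Let $\U_0$ be an orthonormal basis for the span of an $n\times2r$ standard Gaussian matrix.
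\FOR{$j=1$ \textbf{to} $J$}
\STATE \textbf{Minimization step:} For $k\in\cS_j$, measure column $k$ with $\A_k^{(0)}$, a stack of $\lfloor m/(12r)\rfloor$ copies of $\sqrt n\,\U_{j-1}^\top$. Set $\tilde{\vb}_k\leftarrow(\A_k^{(0)}\U_{j-1})^\dagger\vy_k^{(0)}$.
\STATE Set $\Bt\leftarrow[\tilde{\vb}_k]_{k\in\cS_j}$ and $\B=[\vb_k]_{k\in\cS_j}\leftarrow(\Bt\Bt^\top)^{-1/2}\Bt$. Set $\W\leftarrow\bm0$.
\FOR{$l=1$ \textbf{to} $L+1$}
\STATE Let $m_l=\lfloor m/(12L)\rfloor$ if $l\le L$, and $m_{L+1}=\lfloor m/12\rfloor$. For $k\in\cS_j$, measure column $k$ with a new $m_l\times n$ matrix $\A_k^{(l)}$ of independent uniform signs.
\STATE \textbf{GD step:} $\W\leftarrow\W-m_l^{-1}\sum_{k\in\cS_j}\A_k^{(l)\top}\big(\A_k^{(l)}\W\vb_k-\vy_k^{(l)}\big)\vb_k^\top$.
\ENDFOR
\STATE \textbf{Projection step:} Let $\U_j$ be the $n\times 2r$ orthonormal factor in a QR decomposition of $\W$.
\ENDFOR
\STATE \textbf{Output:} the top $r$ left singular vectors $\Uhat$ of $\W$, and $\Xhat=\Uhat\Uhat^\top\W\B$.
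\end{algorithmic}
\end{algorithm}

All sketches of iteration $j$ can be fixed once $\U_{j-1}$ is known, so the algorithm uses $J\le T$ rounds. A column takes part in at most three rounds and receives at most $m/3$ rows in each. Every row has norm $\sqrt n$, so \eqref{budget} holds. The algorithm needs the side condition
\begin{equation}\label{side}
\min(m,n)\ \ge\ C\max\big(\bar r,\ L,\ n\bar rL^2/q\big).
\end{equation}
Up to $\kappa^2\mu^2$ and logarithms, the right side is $r+nr/q$, the number of unknowns per column.

\begin{cor}\label{cor}
Assume \eqref{side}, $\kappa\ge2$ and $\mu^2\ge C(1+(\log q)/r)$. For $T\ge1$ and $0<\eps\le c$, let
\[
\Lambda:=T\Big(\Big(\frac n{r\eps^2}\Big)^{1/T}-1\Big),\qquad
N_T:=\frac n{\eps^2}+\sqrt{qr\Big(\frac1{\eps^2}+\Lambda\Big)}.
\]
If $mq\ge C\,\NSR\cdot N_T$, then for every $\X^*\in\cX$, Algorithm~\ref{alg} gives $\SD(\Uhat,\U^*)\le\eps$ with probability (w.p.) at least $0.9$. If $mq\le c\,\NSR\cdot N_T$, then every $T$-round scheme has $\SD(\Uhat,\U^*)>\eps$ w.p.\ at least $1/2$ for some $\X^*\in\cX$.
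\end{cor}
Appendix~\ref{app:cor} derives this from the next two theorems.

\begin{theorem}[Achievability]\label{thm:up}
Assume \eqref{side} and $n\nu/q\le c$. For every $T\ge1$ and $\X^*\in\cX$, w.p.\ at least $0.9$, Algorithm~\ref{alg} satisfies
\[
\SD(\Uhat,\U^*)^2\le C\,\Err_U(\gamma),\qquad
\|\Xhat-\X^*\|^2\le C\,\Err_X(\gamma)\,\sigma_r^{*2},\qquad\gamma=\gamma_T(cK).
\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:low}
Assume $n,q\ge Cr$, $\kappa\ge2$ and $\mu^2\ge C(1+(\log q)/r)$. For all $m,T\ge1$ and every $T$-round scheme, there is an $\X^*\in\cX$ such that, w.p.\ at least $1/2$,
\[
\SD(\Uhat,\U^*)^2\ge c\min\{1,\Err_U(\gamma)\},\qquad
\|\Xhat-\X^*\|^2\ge c\min\{1,\Err_X(\gamma)\}\,\sigma_r^{*2},\qquad\gamma=\gamma_T(CK).
\]
\end{theorem}

\subsubsection{Discussion}
If $q\le n$ and $n\nu/q\le c$, both errors have order $n\nu/q$ for every $T$. Feedback then gains at most a constant factor. For wide matrices the gain can be polynomial. The next two examples take $r=1$, $\kappa=2$ and $\mu^2=C\log n$.

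First let $q=n^2$ and $\NSR=1$, and ask for relative matrix error $n^{-1/2}$. This is the accuracy singled out in \cite{sv}. Theorem~\ref{thm:low} shows that every non-adaptive scheme needs $m\ge cn$. Theorem~\ref{thm:up} shows that $m=C\log n$ suffices with two rounds.

Next let $q=n^3$ and $\NSR=n^{7/4}$, and ask for a small constant subspace error. The optimal $m$ has order $n^{1/4}\sqrt{T(n^{1/T}-1)}$. This is $n^{3/4}$ for one round, $n^{1/2}$ for two, and $n^{1/4}\sqrt{\log n}$ in the limit. Order $\log n$ rounds are necessary and sufficient to come within a constant factor of the limit.

The results concern spectral-norm errors and constant success probability. We do not determine the optimal error when \eqref{side} fails, for example when $m<r$. The algorithm also needs freedom to choose its rows, whereas the converse applies to any restricted family of rows as well.

\section{Proof Outline}
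\subsection{Proof outline for Converse Theorem \ref{thm:low}}
A scheme learns quickly only if its rows are aligned with $\U^*$, and it can align them only by using what it has already learned. We turn this into a recursion for Fisher information. A scheme may spend its whole budget on one of the $r$ directions, so total information is the wrong quantity to track. We track the determinant of an $r\times r$ information matrix.

\subsubsection{The hard instance and its score}
Rescale so that $\sigma_v^2=m\nu$. In this subsection and Appendix~\ref{app:low}, $\G\in\mathbb R^{n\times r}$ and $\B=[\vb_1,\dots,\vb_q]\in\mathbb R^{r\times q}$ are independent standard Gaussian matrices, and
\[
\X^*=2\G\B/\sqrt n .
\]
Let $\cE$ be the event that all singular values of $\G/\sqrt n$ and $\B/\sqrt q$ lie in $[0.9,1.1]$ and that $\max_k\|\vb_k\|^2\le C(r+\log q)$. By Fact~\ref{facts}, $\Pr(\cE)\ge0.99$. On $\cE$ we have $\X^*\in\cX$ and $\sigma_r^{*2}\le6q$.

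It suffices to show that, for each deterministic scheme, $\cE$ and both claimed bounds hold together w.p.\ at least $1/2$. We can then average over the randomness of the scheme and fix $\X^*$.

Divide each measurement by $\sigma_v$ and multiply each row by $2/(\sigma_v\sqrt n)$. The model becomes $\vy_k=\A_k\G\vb_k+\vv_k$ with unit noise variance and
\[
\|\A_k\|_F^2\le\theta:=4/\nu,\qquad\text{so that}\quad q\theta^2/r=16K.
\]
We process the rows one at a time in a fixed order, padding with zero rows so that the number of steps is deterministic. At any step, let $\A_k,\vy_k$ be the data collected so far, and define
\begin{gather*}
\mGa_k=\I+\A_k\G\G^\top\A_k^\top,\qquad \vh_k=\A_k^\top\mGa_k^{-1}\vy_k,\qquad
\N_k=\A_k^\top\mGa_k^{-1}\A_k,\qquad \M_k=\A_k^\top\A_k,\\
\rho_k=\theta-\tr\N_k,\qquad\omega_k=\rho_k+\|\vh_k\|^2,\qquad
\mPi_k=2\G^\top\big[\rho_k\vh_k\vh_k^\top+\omega_k(\M_k-\N_k)\big]\G .
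\end{gather*}
Since $\N_k\preceq\M_k$, we have $\rho_k\ge0$ and $\mPi_k\succeq\bm0$. With $\vb_k$ integrated out, the log-likelihood of column $k$ (up to a constant) and its gradient are
\[
\ell_k(\G)=-\tfrac12\vy_k^\top\mGa_k^{-1}\vy_k-\tfrac12\log\det\mGa_k,\qquad
\nabla\ell_k=(\vh_k\vh_k^\top-\N_k)\G .
\]

For the analysis we add a \emph{genie}, which sends messages between rounds. The scheme does not see them. Let $\F$ be the $\sigma$-field of all measurements and messages so far. There are two kinds of message.
\begin{itemize}
\item A \emph{bit}, drawn with fresh randomness, equals $1$ w.p.\ $\pi(\G)$. The smooth function $\pi$ is determined by $\F$, and $\log\pi$ and $\log(1-\pi)$ have bounded gradients.
\item A \emph{pin} reveals $\G^\top\vu$, for an $\F$-measurable unit vector $\vu$ orthogonal to all vectors pinned before.
\end{itemize}
Let $\cV$ be the span of the pinned vectors and $\mP$ its projector. Let $\ell$ be the sum of the $\ell_k$ and the log-likelihoods of all bits. The \emph{score} is $\Z=\nabla\ell(\G)$, with all observed quantities held fixed. The next three lemmas hold for every genie that sends a bounded number of messages. They are proved in Appendix~\ref{app:low}.

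\begin{lemma}[One measurement]\label{lem:one}
Suppose that the row $\va^\top$ is appended to $\A_k$. Let $\bm\Delta$ be the change in $\Z$, and $\mPi_k^+$ the new value of $\mPi_k$. Then
\[
\E[\bm\Delta\mid\G,\F]=\bm0,\qquad
\E[\bm\Delta^\top\bm\Delta+\mPi_k^+\mid\G,\F]\preceq\mPi_k+2\omega_k\G^\top\va\va^\top\G .
\]
Given $\G$, the process $\omega_k$ is a martingale. Its final value $\bar\omega_k$ satisfies $\E[\bar\omega_k\mid\G]=\theta$ and $\E[\bar\omega_k^2\mid\G]\le5\theta^2$. If the genie is silent, the final score satisfies $\E\|\Z\|_F^2\le\min(q\theta r,\,Cq\theta^2n)$.
\end{lemma}
The matrix $\mPi_k$ pays in advance for later visits to column $k$. It is what allows us to treat schemes that return to a column.

\begin{lemma}[Integration by parts]\label{lem:stein}
Let $\Phi:\mathbb R^{n\times r}\to\mathbb R^{n\times r}$ be a smooth Lipschitz map determined by $\F$, with $\mP\Phi=\bm0$. Then $\E[\langle\Phi(\G),\G-\Z\rangle\mid\F]=\E[\operatorname{div}\Phi(\G)\mid\F]$. In particular, let a unit vector $\vu\perp\cV$ and a matrix $\D\succeq\bm0$ be $\F$-measurable, and put $\vg=\G^\top\vu$ and $\vz=\Z^\top\vu$. Then
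\begin{equation}\label{stein}
\E[\vz^\top\D\vz\mid\F]\ge\E[\vg^\top\D\vg\mid\F]-2\tr\D .
\end{equation}
\end{lemma}

\begin{lemma}[From information to error]\label{lem:ball}
Let a unit vector $\ve\in\mathbb R^r$ and an orthonormal $n\times r$ matrix $\Uhat$ be $\F$-measurable. Put $\mathcal I=\E[\|(\I-\mP)\Z\ve\|^2\mid\F]$. On the event $\dim\cV\le n/4$, with conditional probability at least $0.99$,
\[
\|(\I-\Uhat\Uhat^\top)\G\|^2\ge cn^2/(n+\mathcal I).
\]
On $\cE$, this inequality implies $\SD(\Uhat,\U^*)^2\ge cn/(n+\mathcal I)$.
\end{lemma}

\subsubsection{Analyzing a move of the genie}
Let $\lambda=\theta+r/(q\theta)$, so that $\lambda\ge\theta$ and $q\theta\lambda=r(1+16K)$. Define
\begin{gather*}
\mXi=(r+\dim\cV)\I+\tfrac12\G^\top\mP\G+\Z^\top(\I-\mP)\Z+\sum_k\big(\mPi_k+\lambda\G^\top\M_k\G\big),\\
\mS=\E[\mXi\mid\F],\qquad\D=\mS^{-1},\qquad\Psi=(\det\mS)^{1/r}.
\end{gather*}
All terms of $\mXi$ are positive semidefinite. They are integrable, by Lemma~\ref{lem:one} and because each bit used below changes $\Z$ by a bounded amount. Initially $\Psi=r$. At all times $\D\preceq\I/r$ and $r+\dim\cV\le\lambda_{\min}(\mS)\le\Psi$.

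Let primes denote values at a later step. The AM--GM inequality gives $\Psi'/\Psi\le\tr(\D\mS')/r$, and hence
\begin{equation}\label{tangent}
\E[\Psi'\mid\F]\le\Psi\Big(1+\frac1r\E\big[\tr\big(\D(\mXi'-\mXi)\big)\mid\F\big]\Big).
\end{equation}
For a unit vector $\vu\perp\cV$, put $Y_{\vu}=1+\vu^\top\G\D\G^\top\vu$. Let
\[
H=\max\Big\{65,\ \max_{\vu\perp\cV,\,\|\vu\|=1}\E\Big[\frac{nY_{\vu}^2}{Y_{\vu}+n}\,\Big|\,\F\Big]\Big\}.
\]
This measures how well a row outside $\cV$ could be aligned with $\G$.

A \emph{move} does nothing if $H=65$. Otherwise the genie takes a maximizer $\vu$, which can be chosen measurably by continuity and compactness. It sends a bit with $\pi=Y_{\vu}/(Y_{\vu}+n)$, and it pins $\vu$ if the bit is $1$. Although a move reveals more about $\G$, it lowers the potential.

\begin{lemma}\label{lem:move}
After one move, $\E[\Psi'\mid\F]\le\Psi-(H-65)/(4n)$.
\end{lemma}
\begin{proof}
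Assume $H>65$, and write $\vg=\G^\top\vu$ and $Y=1+\vg^\top\D\vg$. The matrix $\D$ keeps its value from before the move. The bit $\beta$ adds $\vu\bm\zeta^\top$ to $\Z$, where
\[
\bm\zeta=\frac{\beta-\pi}{\pi(1-\pi)}\nabla_{\vg}\pi,\qquad
\nabla_{\vg}\pi=\frac{2n\D\vg}{(Y+n)^2},\qquad\pi(1-\pi)=\frac{nY}{(Y+n)^2}.
\]
Given $\G$ and $\F$, the vector $\bm\zeta$ has mean zero. So the bit raises $\tr(\D\mXi)$ in conditional expectation by
\[
\E[\bm\zeta^\top\D\bm\zeta\mid\G,\F]=\frac{4n\,\vg^\top\D^3\vg}{Y(Y+n)^2}\le\frac4n .
\]
If $\beta=1$, the pin adds $\I+\frac12\vg\vg^\top-\vz\vz^\top$ to $\mXi$, where $\vz=\Z^\top\vu$ is computed after the bit. Apply \eqref{stein} given $\F$ and $\beta$, and use $\tr\D\le1$. The pin changes $\tr(\D\mXi)$ in conditional expectation by at most
\[
3-\tfrac12\E[\vg^\top\D\vg\mid\F,\beta]=\tfrac12\E[7-Y\mid\F,\beta].
\]
Since $Y(7-Y)\le(49-Y^2)/2$, the total change is
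\[
\E\big[\tr\big(\D(\mXi'-\mXi)\big)\mid\F\big]\le\frac4n+\E\Big[\frac{Y(7-Y)}{2(Y+n)}\,\Big|\,\F\Big]
\le\frac4n+\frac{49-H}{4n}=\frac{65-H}{4n}.
\]
Now use \eqref{tangent} and $\Psi\ge r$.
\end{proof}

\subsubsection{Analyzing the rounds}
\begin{lemma}\label{lem:growth}
Let $\bar\gamma=(1+CK/T)^{T-1}$. There is a genie such that, w.p.\ at least $0.9$, after round $T$,
\[
\dim\cV\le Cr\bar\gamma\qquad\text{and}\qquad\lambda_{\min}(\mS)\le Cr(1+K)\bar\gamma .
\]
\end{lemma}
\begin{proof}
Before each round the genie makes repeated moves. By Lemma~\ref{lem:move}, the successive values of $\E[H-65]$ have sum at most $4n\,\E\Psi<\infty$. So after some deterministic number of moves we have $\E[H-65]\le1/T$. The genie stops there. Let $\F_j$, $\D_j$ and $H_j$ be the resulting values at the start of round $j$. The genie makes no move after round $T$.

The rows of round $j$ are $\F_j$-measurable. Put $\varpi_k=2\bar\omega_k+\lambda$. By Lemma~\ref{lem:one}, $\E[\varpi_k^2\mid\G]\le25\lambda^2$. Apply that lemma to each row of the round, use $\I-\mP\preceq\I$, and replace $\omega_k$ by $\bar\omega_k$ using the martingale property. Then \eqref{tangent} shows that round $j$ multiplies $\Psi$, in conditional expectation, by at most $1+\chi_j$, where
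\[
\chi_j=\frac1r\sum_{(k,\va)\text{ in round }j}\E\big[\varpi_k\,\va^\top\G\D_j\G^\top\va\mid\F_j\big].
\]

Fix a row $\va$. Let $\vu$ be the direction of $(\I-\mP)\va$ and let $Y=Y_{\vu}$. If $\va\in\cV$, take $Y=1$. The matrix $\mP\G$ is $\F_j$-measurable, so $\G^\top\mP\G\preceq2\D_j^{-1}$. Therefore
\[
\va^\top\G\D_j\G^\top\va\le\big(\sqrt2\,\|\mP\va\|+\sqrt{Y-1}\,\|(\I-\mP)\va\|\big)^2\le2Y\|\va\|^2 .
\]
By AM--GM and $Y\le1+\|\G\|_F^2/r$,
\[
2\varpi_kY\le\lambda\frac{nY^2}{Y+n}+\frac{\varpi_k^2}\lambda\cdot\frac{Y+n}n
\le\lambda\frac{nY^2}{Y+n}+\frac{\varpi_k^2}\lambda\Big(2+\frac{\|\G\|_F^2}{nr}\Big).
\]
The first term has conditional mean at most $\lambda H_j$. The second does not depend on the row or the round, and its mean is at most $75\lambda$. The rows of each column have total squared norm at most $\theta$. Summing over all rows gives
\[
\E\sum_{j=1}^T\chi_j\le\frac{q\theta\lambda}r\Big(65+\sum_{j=1}^T\E[H_j-65]+75\Big)\le141(1+16K).
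\]

Divide $\Psi$ by the product of the factors $1+\chi_j$ over completed rounds. The result is a nonnegative supermartingale that starts at $r$. By the maximal inequality and Markov's inequality, w.p.\ at least $0.9$ it never exceeds $20r$, and also $\sum_j\chi_j\le C(1+K)$. On this event, just before round $T$, AM--GM gives
\[
\dim\cV\le\Psi\le20r\prod_{j<T}(1+\chi_j)\le20r\Big(1+\frac{C(1+K)}T\Big)^{T-1}\le Cr\bar\gamma .
\]
Round $T$ leaves $\cV$ unchanged and contributes one more factor $1+\chi_T\le C(1+K)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:low}}
\emph{Subspace error.} First take a silent genie. By Lemma~\ref{lem:one}, some coordinate vector $\ve$ has $\E\|\Z\ve\|^2\le C\min(q/\nu,\,nK)$. Markov's inequality and Lemma~\ref{lem:ball} show that, on $\cE$ and outside an event of probability $0.02$,
\begin{equation}\label{low1}
\SD(\Uhat,\U^*)^2\ge c\min\{1,\ n\nu/q+1/K\}.
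\end{equation}

Next take the genie of Lemma~\ref{lem:growth}, and work on the event of that lemma. Suppose that its bound $Cr\bar\gamma$ on $\dim\cV$ is at most $n/4$. Let $\ve$ be a bottom eigenvector of $\mS$, so that $\mathcal I\le\lambda_{\min}(\mS)\le Cn+CrK\bar\gamma$. By Lemma~\ref{lem:ball}, on $\cE$ and outside a further event of probability $0.01$,
\begin{equation}\label{low2}
\SD(\Uhat,\U^*)^2\ge c\min\{1,\ n/(rK\bar\gamma)\}.
\end{equation}
If instead $Cr\bar\gamma>n/4$, then \eqref{low2} follows from \eqref{low1}. Since $\gamma=\min(n/r,\bar\gamma)$, the two bounds give the first claim.

\emph{Matrix error.} The top $r$ left singular vectors of $\Xhat$ have subspace error at most $2\|\Xhat-\X^*\|/\sigma_r^*$. Applying \eqref{low1} to them gives the term $n\nu/q$, at the cost of another $0.02$ in probability.

For the term $\nu/\gamma$, let $\phi$ be the least eigenvalue of $q^{-1}\sum_k\G^\top\M_k\G$, and let $\ve$ be a corresponding unit eigenvector. On the event of Lemma~\ref{lem:growth},
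\[
\E[\phi\mid\F]\le\lambda_{\min}(\mS)/(q\lambda)\le C\theta\bar\gamma .
\]
On $\cE$, taking the trace gives $\phi\le\theta\|\G\|^2/r\le2\theta n/r$. Hence $\phi\le C\gamma/\nu$ outside a further event of probability $0.01$.

Given $\G$ and $\F$, the $\vb_k$ are independent Gaussian vectors with covariances $(\I+\G^\top\M_k\G)^{-1}$. So $\ve^\top\vb_k$ has variance at least $1/(1+\ve^\top\G^\top\M_k\G\ve)$. This is at least $1/(1+2\phi)$ for at least $q/2$ columns. Put $\vu=\frac{\sqrt n}2\G(\G^\top\G)^{-1}\ve$. Then $\vu^\top\X^*=\ve^\top\B$, and $\|\vu\|\le1$ on $\cE$. The vector $\vu^\top\Xhat$ is determined by $\G$ and $\F$.

For each of these columns, independently and with conditional probability at least $0.6$, the corresponding entry of $\vu^\top(\Xhat-\X^*)$ has square at least $1/(4+8\phi)$. Since $q\ge C$, this happens for at least $q/4$ columns w.p.\ at least $0.99$. Then
\[
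\|\Xhat-\X^*\|^2\ge\frac q{16(1+2\phi)}\ge c\min\{1,\nu/\gamma\}\,\sigma_r^{*2}.
\]
All excluded events together have probability less than $0.2$. This proves the theorem.\qed

\subsection{Proof outline for Achievability Theorem \ref{thm:up}}
Rescale so that $\sigma_r^{*2}=q$, and hence $\sigma_v^2\le m\nu$. Say that an orthonormal matrix $\U$ \emph{has gain $w$} if $\sigma_r(\U^\top\U^*)^2\ge wr/n$. We show that each round multiplies the gain by about $K/J$ until it saturates.

Put $q_j=q/(2(J-2))$ for $j\le J-2$, and $q_j=q/2$ otherwise. In round $j$, let $\X$ consist of the columns of $\X^*$ indexed by $\cS_j$, and let $\V$ be an orthonormal basis of its row space. The next three lemmas use the hypotheses of Theorem~\ref{thm:up} and are proved in Appendix~\ref{app:up}. The constants in their conclusions do not depend on $C_0$, and do not grow when the hypotheses are strengthened.

\subsubsection{Analyzing the initialization and the minimization step}
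\begin{lemma}\label{lem:init}
There is an absolute constant $w_0\in(0,1)$ such that, w.p.\ at least $0.98$, $\U_0$ has gain $w_0$ and, in every round $j$,
\[
q_j\le|\cS_j|\le4q_j,\qquad\sigma_r(\X)^2\ge q_j,\qquad\max_k\|\V^\top\ve_k\|^2\le\bar r/q_j .
\]
\end{lemma}

\begin{lemma}\label{lem:min}
Condition on the past at the start of round $j$. Suppose that the event of Lemma~\ref{lem:init} holds and that $\U_{j-1}$ has gain $w\ge w_0$. Put $\R=\X(\I-\B^\top\B)$. Then, w.p.\ at least $1-0.01/J$,
\begin{enumerate}
\item $\sigma_r(\X\B^\top)^2\ge cq_j\min(1,w/\nu)$;
\item $\max_k\|\vb_k\|^2\le C\bar r/q_j$;
\item $\|\R\|^2\le Cq_j\nu/w$ and $\max_k\|\R\ve_k\|^2\le Cm\nu$.
\end{enumerate}
\end{lemma}

\subsubsection{Analyzing the GD steps}
The GD steps estimate $\X\B^\top$. Its columns lie in the span of $\U^*$ however noisy $\B$ is. This is why we do not need accurate coefficients. It plays the role of the identity $\E[\X_0\mid\alpha]=\X^*\D(\alpha)$ in the initialization of \cite{sv}.

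\begin{lemma}\label{lem:gd}
Condition on a $\B$ that satisfies the conclusions of Lemma~\ref{lem:min}. Let $\mE=\W-\X\B^\top$ at the end of round $j$. Then, w.p.\ at least $1-0.01\cdot2^{-j}$,
\[
\|\mE\|^2\le Cn\nu\qquad\text{and}\qquad\|\U^{*\top}\mE\|^2\le Cjr\nu .
\]
\end{lemma}

The following bound remains useful when the noise is much larger than the signal.
\begin{lemma}[Overlap]\label{lem:overlap}
Let $\mY=\bm Q\M+\mE$, where $\bm Q$ has $r$ orthonormal columns, $\sigma_r(\M)\ge s>0$ and $\|\bm Q^\top\mE\|\le s/2$. Let $\mO$ be an orthonormal matrix whose span contains that of $\mY$. Then $\sigma_r(\mO^\top\bm Q)^2\ge s^2/(s^2+4\|\mE\|^2)$.
\end{lemma}
\begin{proof}
We have $\sigma_r(\bm Q^\top\mY)\ge s/2$. So for each unit $\ve\in\mathbb R^r$ there is a $\vz$ with $\bm Q^\top\mY\vz=\ve$ and $\|\vz\|\le2/s$. Then $\mY\vz=\bm Q\ve+(\I-\bm Q\bm Q^\top)\mE\vz$. It follows that $\|\mO^\top\bm Q\ve\|^2\ge\langle\bm Q\ve,\mY\vz\rangle^2/\|\mY\vz\|^2\ge1/(1+4\|\mE\|^2/s^2)$.
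\end{proof}

\subsubsection{Proof of Theorem \ref{thm:up}}
Apply Lemma~\ref{lem:overlap} to $\W=\X\B^\top+\mE$ with $\bm Q=\U^*$, and use Lemmas~\ref{lem:min} and~\ref{lem:gd}. This yields absolute constants $c_1<1<C_1$ with the following property. Define
\begin{equation}\label{rec}
w_j=c_1\min\Big\{\frac nr,\ \frac{q_j}qK\min(\nu,w_{j-1})\Big\},\qquad 1\le j\le J-1 .
\end{equation}
If $\U_{j-1}$ has gain $w_{j-1}\ge w_0$ and $w_j\ge C_1j$, then $\U_j$ has gain $w_j$ on the events of those lemmas. Here the condition $w_j\ge C_1j$ ensures $\|\U^{*\top}\mE\|\le s/2$.

Suppose $J\ge2$, and put $g=c_1K/(2J)$. The definition of $J$ gives $g\ge c_1C_0/4$. Fix $C_0$ so that $g\ge\max(2,C_1/w_0)$. Since $q_j\ge q/(2J)$, induction in \eqref{rec} gives
\[
w_j\ge\min\{c_1n/r,\ g\nu,\ g^jw_0\}.
\]
The hypotheses make $n/r$ and $K\nu/(n/r)=q/(n\nu)$ larger than any prescribed constant, while $J\le2+\log_2(n/r)$. So each of the three terms is at least $C_1j$. Therefore, w.p.\ at least $0.9$, the conclusions of all the lemmas hold in all rounds, and $\U_{J-1}$ has gain $w_{J-1}$.

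Round $J-1$ has $q_j=q/2$, and $K\nu/2\ge n/r$. So the term $g\nu$ drops out at this step of \eqref{rec}, and
\[
w_{J-1}\ge\min\{c_1n/r,\ g^{J-1}w_0\}.
\]
This also holds for $J=1$, reading $g^0=1$. There are three cases.
\begin{itemize}
\item If $J=T$, then $g^{J-1}\ge(1+c_1K/(4T))^{T-1}$, because $g\ge1+g/2$ when $J\ge2$.
\item If $J-1=\lfloor K/C_0\rfloor$, then $g^{J-1}\ge2^{K/C_0-1}\ge\frac12(1+cK/T)^{T-1}$.
\item If $J-1=\lceil\log_2(n/r)\rceil$, then $g^{J-1}\ge n/r$.
\end{itemize}
In each case $w:=w_{J-1}\ge c\gamma_T(cK)$.

In the last round $\X=\X^*$ and $q_J=q/2$. Since $\sigma_{r+1}(\W)\le\|\mE\|$, we have $\|(\I-\Uhat\Uhat^\top)\X^*\B^\top\|\le2\|\mE\|$. Hence
\[
\SD(\Uhat,\U^*)^2\le\frac{4\|\mE\|^2}{\sigma_r(\X^*\B^\top)^2}\le C\frac{n\nu}q\Big(1+\frac\nu w\Big),\qquad
\|\Xhat-\X^*\|^2\le\big(2\|\mE\|+\|\R\|\big)^2\le Cq\Big(\frac{n\nu}q+\frac\nu w\Big).
\]
These are the claimed bounds.\qed

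\appendices
\renewcommand\thetheorem{\Alph{section}.\arabic{theorem}}

\section{Proof of Corollary \ref{cor}}\label{app:cor}
Let $x=n/(r\eps^2)$, $\varphi(u)=(1+u/T)^T$ and $F(u)=u\varphi'(u)=u(1+u/T)^{T-1}$. Then $\varphi(\Lambda)=x$, and $F(u)/u$ is nondecreasing. Convexity gives $\varphi(u)-1\le F(u)\le\varphi(2u)$. Thus $F(\Lambda)\ge x/2$ and $F(\Lambda/2)\le x$. For any constant $a>0$,
\[
\Err_U(\gamma_T(aK))=\frac{n\nu}q+\max\Big\{\frac1K,\ \frac{ax\eps^2}{F(aK)}\Big\},
\qquad\text{and}\qquad\frac{mq}{\NSR}=\frac q\nu=\sqrt{qrK}.
\]
Let $A$ be a sufficiently large constant.

If $q/\nu\ge AN_T$, then $n\nu/q\le\eps^2/A$ and $K\ge A^2(\eps^{-2}+\Lambda)$. So $F(aK)\ge aA^2x/2$, and $\Err_U\le3\eps^2/A$. Theorem~\ref{thm:up} gives the first claim.

If $q/\nu\le N_T/A$, then $n\nu/q\ge A\eps^2/3$, or $K\le9/(A\eps)^2$, or $K\le9\Lambda/A^2$. In the last case $F(aK)\le18ax/A^2$. In every case $\Err_U\ge A\eps^2/18$. Condition \eqref{side} implies $n,q\ge Cr$, so Theorem~\ref{thm:low} gives the second claim.\qed

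\section{Proofs of the lemmas for the Converse}\label{app:low}
The rows are functions of earlier measurements. The messages depend on $\B$ only through earlier measurements. So by Bayes' rule, given $\G$ and $\F$, the $\vb_k$ are independent and have the Gaussian posteriors that they would have for fixed $\A_k$. These have mean $\G^\top\vh_k$ and covariance $(\I+\G^\top\M_k\G)^{-1}$.

\begin{proof}[Proof of Lemma \ref{lem:one}]
Drop the index $k$, and let $\mGa=\bm L\bm L^\top$ be the Cholesky factorization. Appending a measurement appends one row $\val^\top$ to $\bm L^{-1}\A$ and one entry $\xi$ to $\bm L^{-1}\vy$. Given $\G$ and $\F$, the vector $\val$ is fixed, and $\xi$ is the standardized prediction error, so $\xi\sim\mathcal N(0,1)$. We have
\[
\vh^+=\vh+\xi\val,\qquad\N^+=\N+\val\val^\top,\qquad\rho^+=\rho-\|\val\|^2\ge0,\qquad
\omega^+=\omega+2\xi\val^\top\vh+(\xi^2-1)\|\val\|^2 .
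\]
Thus $\omega$ is a martingale, and $\bm\Delta=[\xi(\val\vh^\top+\vh\val^\top)+(\xi^2-1)\val\val^\top]\G$ has mean zero. Taking expectations over $\xi$,
\begin{align*}
\E\,\bm\Delta^\top\bm\Delta&=\G^\top\big[(\val\vh^\top+\vh\val^\top)^2+2\|\val\|^2\val\val^\top\big]\G\\
&\preceq2\G^\top\big[\|\val\|^2\vh\vh^\top+(\|\vh\|^2+\|\val\|^2)\val\val^\top\big]\G,\\
\E\,\mPi^+-\mPi&=2\G^\top\big[\omega\,\va\va^\top-\|\val\|^2\vh\vh^\top-(\|\vh\|^2+\|\val\|^2)\val\val^\top\big]\G .
\end{align*}
Adding these proves the matrix inequality.

The conditional variance of $\omega^+$ is $4(\val^\top\vh)^2+2\|\val\|^4$. This is at most $4\|\val\|^2\omega$, because $\|\val\|^2\le\rho$. Hence $\omega^2+4\rho\omega$ is a supermartingale. It starts at $5\theta^2$, which gives the second moment bound.

Now let the genie be silent. Sum the traces of the matrix inequality over all rows, and use the martingale property of $\omega_k$. This gives
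\[
\E\|\Z\|_F^2\le2\theta\sum_k\E\big[\bar\omega_k\|\G\|^2\big]=2q\theta^2\,\E\|\G\|^2\le Cq\theta^2n .
\]
Finally, the posterior of $\vb_k$ gives $\Z=\E[\sum_k\A_k^\top\vv_k\vb_k^\top\mid\G,\F]$, where $\vv_k=\vy_k-\A_k\G\vb_k$. Given $\G$ and $\B$, the inner sum is a martingale over the rows, because each row is chosen before its noise is drawn. So $\E\|\Z\|_F^2\le\sum_k\E[\|\A_k\|_F^2\|\vb_k\|^2]\le q\theta r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Given $\F$, the matrix $\mP\G$ is known. On the affine space with this value of $\mP\G$, the matrix $\G$ has density proportional to $\exp(\ell(\G)-\|\G\|_F^2/2)$. This follows by induction over the steps. A measurement or a bit multiplies the density by its conditional likelihood, and a pin restricts the density to a smaller affine space.

For fixed observations, $\ell$ is smooth, $\ell\le0$, and $\nabla\ell$ grows at most linearly. The field $\Phi$ is tangent to the affine space. So integration by parts has no boundary term and gives the identity.

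Taking $\Phi(\G)=\vu\vu^\top\G\D$ gives $\E[\vg^\top\D\vg\mid\F]=\tr\D+\E[\vg^\top\D\vz\mid\F]$. Then \eqref{stein} follows from $2\vg^\top\D\vz\le\vg^\top\D\vg+\vz^\top\D\vz$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
All expectations and probabilities are conditional on $\F$. Let $\mO$ be an orthonormal basis of $(\cV+\operatorname{span}\Uhat)^\perp$. Its dimension $n'$ is at least $n/2+1$, since $n\ge Cr$. Put $\vg=\mO^\top\G\ve$ and $\vz=\mO^\top\Z\ve$, so that $\E\|\vz\|^2\le\mathcal I$. Lemma~\ref{lem:stein} with $\Phi(\G)=\mO\,\psi(\vg)\,\ve^\top$ gives $\E\,\psi(\vg)^\top(\vg-\vz)=\E\operatorname{div}\psi(\vg)$.

With $\psi(\vg)=\vg$, we obtain $\E\|\vg-\vz\|^2=\E\|\vz\|^2+2n'-\E\|\vg\|^2\le\mathcal I+2n$.

Next take $\psi(\vg)=\vg/\sqrt{\|\vg\|^2+\delta^2}$. Then $\|\psi\|\le1$ and $\operatorname{div}\psi\ge(n'-1)/\sqrt{\|\vg\|^2+\delta^2}$. Hence
\[
\frac n{2\sqrt2\,\delta}\Pr(\|\vg\|\le\delta)\le\E\|\vg-\vz\|\le\sqrt{\mathcal I+2n}.
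\]
Choose $\delta=n/(300\sqrt{\mathcal I+2n})$. Both claims now follow, because on $\cE$
\[
\|\vg\|\le\|(\I-\Uhat\Uhat^\top)\G\|\le1.1\sqrt n\,\SD(\Uhat,\U^*),
\]
and the first of these inequalities always holds.
\end{proof}

\section{Proofs of the lemmas for Achievability}\label{app:up}
\begin{fact}\label{facts}
We use the following standard bounds.
\begin{enumerate}
\item \cite{ds} If $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+t$ of $\sqrt a$, w.p.\ at least $1-2e^{-t^2/2}$.
\item \cite{tropp} Let independent positive semidefinite $r\times r$ matrices have norms at most $b$ and means that sum to $p\I$. Their sum is $\succeq(p/2)\I$ w.p.\ at least $1-re^{-p/(8b)}$.
\item \cite[Theorem 2.8.1]{versh} A sum of independent centered variables with sub-exponential norms $s_i$ has magnitude at most $C(\sqrt{t\sum_is_i^2}+t\max_is_i)$, w.p.\ at least $1-2e^{-t}$.
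\item \cite[Section 4.4]{versh} There is a set of at most $9^{a+b}$ pairs of unit vectors $(\vu,\vz)$ such that every $a\times b$ matrix satisfies $\|\mE\|\le2\max\vu^\top\mE\vz$ over this set.
\end{enumerate}
\end{fact}
We have $J\le2L$, $J^2\le Cn/r$ and $q_j\ge q/(2J)$. So the hypotheses of Theorem~\ref{thm:up} imply
\begin{equation}\label{derived}
q_j\ge C'\bar rL,\qquad mq_j\ge C'n\bar rL,\qquad q_j/\nu\ge C'rJ,
\end{equation}
where the constant $C'$ can be made as large as needed.

\begin{proof}[Proof of Lemma \ref{lem:init}]
Let $\bm\Omega$ be the Gaussian matrix that defines $\U_0$. Then $\sigma_r(\U_0^\top\U^*)\ge\sigma_r(\bm\Omega^\top\U^*)/\|\bm\Omega\|$. The matrix $\bm\Omega^\top\U^*$ is $2r\times r$ standard Gaussian, so its least singular value is at least $c\sqrt r$ w.p.\ at least $0.995$. For large $r$ this is Fact~\ref{facts}(1). For the finitely many other $r$ it holds because that singular value is almost surely positive. Also $\|\bm\Omega\|\le3\sqrt n$ w.p.\ at least $0.995$. This gives $w_0$.

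The rows $\bm t_k^\top$ of $\V^*$ satisfy $\|\bm t_k\|^2\le\|\vx_k^*\|^2/\sigma_r^{*2}\le\bar r/q$. By Fact~\ref{facts}(2) and the scalar Chernoff bound,
\[
\sum_{k\in\cS_j}\bm t_k\bm t_k^\top\succeq\frac{q_j}q\I\qquad\text{and}\qquad q_j\le|\cS_j|\le4q_j,
\]
except w.p.\ $(r+2)e^{-cq_j/\bar r}$. By \eqref{derived}, this is at most $0.01/J$. It follows that $\sigma_r(\X)^2\ge q_j$, and that $\|\V^\top\ve_k\|^2=\bm t_k^\top(\sum_{i\in\cS_j}\bm t_i\bm t_i^\top)^{-1}\bm t_k\le\bar r/q_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:min}]
Write $\U=\U_{j-1}$. The minimization step returns $\Bt=\U^\top\X+\tau\N$, where $\N$ is $2r\times|\cS_j|$ standard Gaussian and
\[
\tau^2=\frac{\sigma_v^2}{n\lfloor m/(12r)\rfloor}\le\frac{24r\nu}n .
\]
Let $\N_\perp=\N(\I-\V\V^\top)$. By Fact~\ref{facts}(1), \eqref{derived} and a union bound over the columns, w.p.\ at least $1-0.01/J$,
\[
\|\N\|^2\le Cq_j,\qquad\|\N\V\|^2\le CrJ,\qquad\N_\perp\N_\perp^\top\succeq\frac{q_j}4\I,\qquad
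\max_k\big(\|\N\ve_k\|^2+\|\N_\perp\ve_k\|^2\big)\le C\bar r .
\]

\emph{Item 1.} Apply Lemma~\ref{lem:overlap} to $\Bt^\top=\V(\V^\top\X^\top\U)+\tau\N^\top$ with $s^2=q_jwr/n$. The condition $\tau\|\N\V\|\le s/2$ follows from $w\ge w_0$ and \eqref{derived}. We get $\sigma_r(\B\V)^2\ge w/(w+C\nu)$. Now use $\X\B^\top=(\X\V)(\B\V)^\top$ and $\sigma_r(\X)^2\ge q_j$.

\emph{Item 2.} We have $\Bt=\Bt\V\V^\top+\tau\N_\perp$, so $\Bt\Bt^\top\succeq\tau^2\N_\perp\N_\perp^\top$. Multiplying $\Bt\ve_k$ by $(\Bt\Bt^\top)^{-1/2}$ gives
\[
\|\vb_k\|\le\|\B\V\|\,\|\V^\top\ve_k\|+2\|\N_\perp\ve_k\|/\sqrt{q_j}\le C\sqrt{\bar r/q_j}.
\]

\emph{Item 3.} Since $\Bt(\I-\B^\top\B)=\bm0$, we have $\U^\top\R=-\tau\N(\I-\B^\top\B)$. The columns of $\R$ lie in the span of $\U^*$, and $\U$ has gain $w$. So for every $\vz$,
\[
\|\R\vz\|^2\le\frac n{wr}\|\U^\top\R\vz\|^2\le\frac{24\nu}w\|\N(\I-\B^\top\B)\vz\|^2 .
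\]
This bounds $\|\R\|$. For $\vz=\ve_k$, the last norm is at most $\|\N\ve_k\|+\|\N\|\|\vb_k\|\le C\sqrt{\bar r}$. Finally use $w\ge w_0$ and $\bar r\le m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gd}]
Let $\W_l$ be the iterate after $l$ GD steps, and let $\mE_l=\W_l-\X\B^\top$. Condition on the first $l-1$ steps, and put
\[
\bm\delta_k=\vx_k^*-\W_{l-1}\vb_k=\R\ve_k-\mE_{l-1}\vb_k,\qquad
\varsigma_l=\sigma_v+\max_k\|\bm\delta_k\|\le C\sqrt{m\nu}+C\sqrt{\bar r/q_j}\,\|\mE_{l-1}\| .
\]
Since $\B\B^\top=\I$, we have $\sum_k\bm\delta_k\vb_k^\top=-\mE_{l-1}$. Let $\va_{ki}$ and $v_{ki}$ be the rows and noises of step $l$. Then
\[
\mE_l=\frac1{m_l}\sum_{k,i}\big[\va_{ki}(\va_{ki}^\top\bm\delta_k+v_{ki})-\bm\delta_k\big]\vb_k^\top .
\]
For unit vectors $\vu,\vz$, the summands of $\vu^\top\mE_l\vz$ are independent and centered. Their sub-exponential norms are at most $C\varsigma_l|\vb_k^\top\vz|/m_l$, and $\sum_k(\vb_k^\top\vz)^2=1$. By \eqref{derived}, $m_lq_j\ge n\bar r$. So for $t\le Cn$, Fact~\ref{facts}(3) gives $|\vu^\top\mE_l\vz|\le C\varsigma_l\sqrt{t/m_l}$ w.p.\ at least $1-2e^{-t}$. Take $t=Cn$ and $t=Cjr$, and use Fact~\ref{facts}(4). We obtain
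\begin{equation}\label{gdstep}
\|\mE_l\|\le C\varsigma_l\sqrt{n/m_l},\qquad\|\U^{*\top}\mE_l\|\le C\varsigma_l\sqrt{jr/m_l},
\end{equation}
with failure probabilities $e^{-n}$ and $0.005\cdot2^{-j}$ respectively. We use the first bound for all $l$, and the second only for $l=L+1$. Since $L\le n$, $2^j\le4n$ and $n\ge C$, the total failure probability is at most $0.01\cdot2^{-j}$.

For $l\le L$ we have $m_l\ge m/(24L)$, so \eqref{gdstep} and \eqref{derived} give $\|\mE_l\|\le C\sqrt{n\nu L}+\frac12\|\mE_{l-1}\|$. Also $\|\mE_0\|\le\kappa\sqrt q$ and $2^{-L}\kappa\le\sqrt\nu/n$. Hence $\|\mE_L\|\le C\sqrt{n\nu L}+\sqrt{q\nu}/n$, and
\[
\varsigma_{L+1}\le C\sqrt{m\nu}+C\sqrt{n\nu L\bar r/q_j}+C\sqrt{J\bar r\nu}/n\le C\sqrt{m\nu}.
\]
Since $m_{L+1}\ge m/24$, the two bounds in \eqref{gdstep} for $l=L+1$ prove the lemma.
\end{proof}
\end{document}
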